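# One Missing Block Is Enough: The Complexity of Low-Rank Approximation with Weights of Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted low-rank approximation is the standard way to fit a low-rank model to data whose entries are missing or unequally reliable. One singular value decomposition (SVD) solves it when the weight matrix has rank one, whereas it is NP-hard for general weights. Gillis and Glineur (2011) asked for its complexity when the weight matrix has fixed rank, and in particular rank two. We answer this question. The problem is NP-hard to approximate within some constant factor even if a single rectangular block is missing and all other weights equal one. The same holds if the block has any fixed weight other than one. This gives a dichotomy: every fixed block pattern of weights is either solved by independent SVDs or hard to approximate. If the target rank $k$ is fixed too, the problem is solvable in polynomial time, with an exponent that is $\Theta(k^2)$ under the Exponential Time Hypothesis. Our reductions start from the idea behind KQ-SVD, a recent method for compressing attention caches.

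## 1 Introduction

Given a matrix $M\in\mathbb R^{m\times n}$, nonnegative weights $W\in\mathbb R^{m\times n}$ and an integer $k\ge1$, weighted low-rank approximation (WLRA) asks for

$$
\mathrm{opt}=\inf_{\operatorname{rank}X\le k}\mathrm{err}(X),\qquad \mathrm{err}(X)=\sum_{i,j}W_{ij}(M_{ij}-X_{ij})^2 .
$$

In applications the weights are often simple. Importance matrices in model compression are close to low rank (Woodruff and Yasuda, 2024). When data sets with overlapping features are merged, the unobserved entries may form one rectangle (Cai et al., 2016). The weight matrix is then binary and has rank two.

Weights of rank one can be absorbed into the rows and columns of $M$, after which the SVD is optimal. Gillis and Glineur (2011) proved that general weights make the problem NP-hard, and asked what happens when $\operatorname{rank}W$ is fixed and larger than one. Later algorithms for low-rank weights either take time exponential in $k$ and in the inverse accuracy (Razenshteyn et al., 2016) or give up the rank constraint (Woodruff and Yasuda, 2024). To our knowledge, neither a polynomial algorithm nor a hardness proof has been published for rank two.

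We approach the question through KQ-SVD (Lesens et al., 2025). That method approximates a product $KQ^\top$ optimally by inserting a low-rank matrix between its factors, so that the error depends only on their Gram matrices. We use this structure to build hard instances. We choose Gram matrices for which all inserted projectors are almost equally good, and let one reweighted block break the tie. Our results are the following.

- **Rank two is hard.** Suppose all weights equal $1$ except on one block, where they equal a fixed rational $w\ge0$ with $w\neq1$. Then WLRA is NP-hard to approximate within a constant factor, even for data in $\{0,\pm1,\pm2\}$ (Theorem 5).
- **A dichotomy.** Every fixed block pattern of weights either splits into independent rank-one patterns or is hard in this sense (Theorem 6).
- **Fixed target rank is tractable.** For any nonnegative $W$ of rank $r$, the decision problem can be solved exactly in time $(m+n)^{O(rk^2)}$ times a polynomial in the input length (Theorem 7).
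- **The exponent $k^2$ is optimal** under the Exponential Time Hypothesis, for every hard pattern (Theorem 8).

## 2 Related Works

**Closed-form solutions.** The Eckart–Young theorem extends to approximations that keep some columns fixed (Golub et al., 1987), to perturbations confined to one submatrix (Demmel, 1987), and to objectives $\|A-BXC\|_F$ (Friedland and Torokhti, 2007). KQ-SVD belongs to the last family. The smallest rank of an *exact* completion of a block triangular matrix also has a formula (Woerdeman, 1989). Our result shows that the least-squares version is hard already with one missing block.

**Weights of low rank.** Razenshteyn et al. (2016) compute a $(1+\varepsilon)$-approximation for $n\times n$ inputs in time $n^{O(k^2r'/\varepsilon)}$, up to factors that depend on bit size. Here $r'$ is the rank of the entrywise square root of our $W$, so $r\le r'(r'+1)/2$. They obtain faster algorithms when the weights have few distinct rows and columns. Ban et al. (2019) treat a regularized objective. Musco et al. (2021) and Woodruff and Yasuda (2024) allow the output to have rank larger than $k$.

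**Hardness results.** The reductions of Gillis and Glineur (2011) and Razenshteyn et al. (2016) encode a combinatorial instance in the weights, whose rank therefore grows. Lai et al. (2025) prove that general quadratic optimization over the Grassmannian is NP-hard. We need hardness for a much narrower class, whose quadratic part is a single term $\operatorname{tr}(APBP)$.

**Positioning of this work.** Our instances keep the weight pattern fixed and put all the information in the data. Several ingredients are borrowed. Spectral gaps for conjugation actions come from the theory of quantum expanders (Harrow, 2008). The grouping argument in Theorem 8 follows Pătraşcu and Williams (2010). Theorem 7 is a short application of an algorithm of Grigoriev and Pasechnik (2005). The criterion in our dichotomy is the one found by Bulatov and Grohe (2005) for a different problem, the evaluation of partition functions.

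## 3 Preliminary

This section fixes notation, defines block weights and lists the results that we use without proof.

### 3.1 Notations

The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The largest absolute row sum is $\|\cdot\|_\infty$. It bounds the spectral norm of a symmetric matrix. An *isometry* is a matrix $Y$ with $Y^\top Y=I$.

All projectors are orthogonal. We write $P^\perp=I-P$, and $\mathcal P_{d,k}$ for the set of rank-$k$ projectors on $\mathbb R^d$. Two projectors of equal rank satisfy

$$
\|P-P'\|_F^2=2\|P^\perp P'\|_F^2=2\|P'^\perp P\|_F^2. \tag{1}
$$

Inputs are rational, and running times refer to the Turing model.

### 3.2 Background

A *template* is a fixed nonnegative rational matrix $\Omega$. An instance of $\mathrm{WLRA}(\Omega)$ consists of $M$, $k$, a type $\pi(i)$ for each row and a type $\pi'(j)$ for each column. Its weights are $W_{ij}=\Omega_{\pi(i),\pi'(j)}$, so $\operatorname{rank}W\le\operatorname{rank}\Omega$. Some types may be unused. The central example is

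$$
\Omega_w=\begin{pmatrix}1&1\\1&w\end{pmatrix},\qquad \mathrm{err}(X)=\|M-X\|_F^2+(w-1)\|M_{22}-X_{22}\|_F^2,
$$

where subscripts now denote blocks. The case $w=0$ is one missing block.

### 3.3 Approximating a product with KQ-SVD

Let $K$ and $Q$ have $d$ columns. Lesens et al. (2025) show that a best rank-$k$ approximation of $KQ^\top$ has the form $KSQ^\top$, where $S$ is a $d\times d$ matrix of rank at most $k$. They handle several query matrices with a common key matrix by stacking the queries.

We stack both factors, writing $K=\binom{K_1}{K_2}$ and $Q=\binom{Q_1}{Q_2}$, and give $M=KQ^\top$ the template $\Omega_w$ along this partition. If $Q^\top Q=I$, then every $P\in\mathcal P_{d,k}$ satisfies

$$
\mathrm{err}(KPQ^\top)=\operatorname{tr}(K^\top KP^\perp)+(w-1)\operatorname{tr}(K_2^\top K_2P^\perp Q_2^\top Q_2P^\perp). \tag{2}
$$

### 3.4 External results

**(F1) Gap satisfiability** (Feige, 1998). Consider formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta_0$ fraction of the clauses.

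**(F2) Property (T)** (Kazhdan, 1967; see Bekka et al., 2008). Let $g_1,\dots,g_6$ be the elementary generators of $\mathrm{SL}_3(\mathbb Z)$. There is $\kappa_0>0$ such that, for every finite-dimensional orthogonal representation $\pi$ and every $z$ orthogonal to its invariant vectors, $\max_j\|\pi(g_j)z-z\|\ge\kappa_0\|z\|$.

**(F3) Quadratic maps** (Grigoriev and Pasechnik, 2005, Theorem 1.2). Let $F:\mathbb R^a\to\mathbb R^b$ and $p:\mathbb R^b\to\mathbb R$ have integer coefficients and degree at most two. One can compute an algebraic point in every connected component of $\{x:p(F(x))=0\}$ with $(2a)^{O(b)}$ arithmetic operations. All bit sizes are at most $(2a)^{O(b)}$ times that of the input.

**(F4) Exponential Time Hypothesis (ETH).** By the sparsification lemma (Impagliazzo et al., 2001) and the standard linear-size reduction from 3-SAT (Schaefer, 1978), ETH implies the following. For some $\delta>0$, 1-in-3-SAT with at most $\nu$ variables and $\nu$ clauses cannot be decided in time $O(2^{\delta\nu})$.

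## 4 Methodology

We first show that inserted projectors remain almost optimal when a small block is reweighted. We then encode systems of quadratic equations in the choice of the projector.

### 4.1 Motivation

If $K^\top K=I$, the first term of (2) does not depend on $P$. The second term is a quadratic function of $P$, determined by two Gram matrices that we are free to choose. However, a solution of WLRA need not have the form $KPQ^\top$. Theorem 1, proved in Appendix A, bounds what other solutions can gain.

**Theorem 1.** *Let $w\ge0$ and $\zeta=6(1+w)$. Put $\kappa=\min(1,w)$ if $w>0$, and $\kappa=1$ if $w=0$. In the setting of Section 3.3, suppose that $d\ge2k$, that $Q^\top Q=I$, and that*

$$
\max\big\{\|K^\top K-I\|_2,\ \|K_2\|_2^2,\ \|Q_2\|_2^2\big\}\le\eta\le\frac{\kappa}{4\zeta}.
$$

*Then*

$$
0\le\min_{P\in\mathcal P_{d,k}}\mathrm{err}(KPQ^\top)-\mathrm{opt}\le\frac{5\zeta^2}{\kappa}\,\eta^3k .
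$$

The second term of (2) varies on the scale $\eta^2k$, while the gain is $O(\eta^3k)$. The constants do not depend on the dimension. This is what will allow a constant approximation gap.

### 4.2 Proposed reduction

An *isometry system* consists of integers $1\le t\le N$ and integer matrices $G_1,\dots,G_e$ of order $t+N$. Its unknown is an isometry $Y\in\mathbb R^{N\times t}$, and its equations are

$$
\bar Y^\top G_j\bar Y=0\quad(j=1,\dots,e),\qquad\text{where }\bar Y=\binom{I_t}{Y}.
$$

For $0<\gamma\le1$, the system is *$\gamma$-far* if every isometry satisfies $\|\bar Y^\top G_j\bar Y\|_F\ge\gamma\sqrt t$ for some $j$. We let the integer $g\ge1$ bound the absolute row and column sums of all the $G_j$.

Equation (2) offers only one quadratic term, so all $e$ equations must fit into it. We make $c=\lceil\sqrt{2e}\,\rceil+2$ copies of the unknown and give each equation its own pair of copies. Put

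$$
d=c(t+N),\qquad k=ct,\qquad h=cg,\qquad J=\operatorname{diag}(I_t,-I_N).
$$

Define two symmetric matrices, each with $c\times c$ blocks of order $t+N$. The first is $D=\operatorname{diag}(I,2I,\dots,cI)$. The second, $H$, has the following blocks.

- For every $i$, $H_{ii}=H_{1i}=H_{i1}=J$.
- Each equation matrix $G$ receives its own pair $2\le i<j\le c$, with $H_{ij}=G$ and $H_{ji}=G^\top$. There are $\binom{c-1}{2}\ge e$ such pairs.
- All other blocks vanish.

Both $\|H\|_\infty$ and $\|D\|_\infty$ are at most $h$. For $P\in\mathcal P_{d,k}$, let

$$
\varphi(P)=\|PHP\|_F^2+\|P^\perp DP\|_F^2 .
$$

Since $\operatorname{tr}(HPDP)=\operatorname{tr}(DPHP)$, the quadratic part of $\varphi$ factors as a difference of squares:

$$
\varphi(P)=\operatorname{tr}\big((H+D)P(H-D)P\big)+\operatorname{tr}(D^2P). \tag{3}
$$

**Lemma 2.** *If the system is solvable, then $\varphi(P)=0$ for some $P\in\mathcal P_{d,k}$. If it is $\gamma$-far, then $\varphi(P)\ge\beta k$ for all $P\in\mathcal P_{d,k}$, where $\beta=\gamma^4/(84^4h^9)$.*

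*Proof.* For an isometry $Y$, let $\Pi_Y=\bar Y\bar Y^\top/2$ be the projector onto its graph. Note that $\bar Y^\top J\bar Y=0$. If $Y$ solves the system, then $P=\operatorname{diag}(\Pi_Y,\dots,\Pi_Y)$ commutes with $D$ and satisfies $PHP=0$.

Now suppose the system is $\gamma$-far, and let $\varphi(P)=\delta^2$ with $\delta\ge0$. Since $\beta k\le t$, we may assume $\delta\le\sqrt t$. We round $P$ in three steps.

*Block diagonal form.* Let $P_0$ be the block diagonal part of $P$. Then

$$
\|P-P_0\|_F^2\le\sum_{i,j}(i-j)^2\|P_{ij}\|_F^2=\|DP-PD\|_F^2=2\|P^\perp DP\|_F^2\le2\delta^2 .
$$

A projector $P'$ onto $k$ leading eigenvectors of $P_0$ is a nearest point of $\mathcal P_{d,k}$ to $P_0$. It can be chosen block diagonal, say $P'=\operatorname{diag}(P'_1,\dots,P'_c)$. Thus $\|P-P'\|_F\le3\delta$, and $\|P'HP'\|_F\le\delta+6h\delta\le7h\delta$.

*Graphs of isometries.* Fix $i$. Choose an orthonormal basis $(u_l,v_l)\in\mathbb R^t\times\mathbb R^N$ of the range of $P'_i$ that diagonalizes the form $J$. Its diagonal values are $\rho_l=\|u_l\|^2-\|v_l\|^2$. Orthogonality for both $I$ and $J$ shows that the $u_l$ are mutually orthogonal, and so are the $v_l$.

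Since $t\le N$, some isometry $Y_i$ maps $u_l/\|u_l\|$ to $v_l/\|v_l\|$ whenever both vectors are nonzero. For these $l$, the distance from $(u_l,v_l)$ to the graph of $Y_i$ is at most $\big|\|u_l\|-\|v_l\|\big|\le|\rho_l|$. For the other $l$, it is at most $1=|\rho_l|$. Hence $\|\Pi_{Y_i}^\perp P'_i\|_F\le\|P'_iJP'_i\|_F$.

The projector $P''=\operatorname{diag}(\Pi_{Y_1},\dots,\Pi_{Y_c})$ has rank $k$. By (1),

$$
\|P'-P''\|_F\le\sqrt2\,\|P'HP'\|_F\le10h\delta .
$$

Therefore $\|P''HP''\|_F\le27h^2\delta$, which gives

$$
\|\bar Y_i^\top H_{ij}\bar Y_j\|_F\le54h^2\delta\qquad\text{for all }i,j. \tag{4}
$$

*Agreement of the copies.* Applying (4) to $H_{1i}=J$ yields

$$
\|Y_1-Y_i\|_F^2=2\operatorname{tr}(I-Y_1^\top Y_i)\le108h^2\delta\sqrt t .
$$

For the equation $G$ placed at $(i,j)$, it follows that

$$
\|\bar Y_1^\top G\bar Y_1\|_F\le54h^2\delta+\sqrt2\,h\big(\|Y_1-Y_i\|_F+\|Y_1-Y_j\|_F\big)\le84h^2(\delta\sqrt t)^{1/2}.
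$$

For some $G$ the left side is at least $\gamma\sqrt t$. So $\delta^2\ge\gamma^4t/(84h^2)^4$, and $t\ge k/h$ finishes the proof. ∎

### 4.3 From equations to one weighted block

It remains to choose the Gram matrices so that (2) reproduces (3).

**Theorem 3.** *Fix a rational $w\ge0$ with $w\ne1$. Given an isometry system and an integer $1/\gamma$, one can compute in time $\mathrm{poly}(N,e,g,1/\gamma)$ an instance of $\mathrm{WLRA}(\Omega_w)$ and rationals $\theta,\varepsilon>0$ with the following properties.*

1. *The entries of $M$ lie in $\{0,\pm1,\pm2\}$, and $k=t(\lceil\sqrt{2e}\,\rceil+2)$.*
2. *If the system is solvable, some $X$ of rank $k$ has $\mathrm{err}(X)=\theta$.*
3. *If the system is $\gamma$-far, then $\mathrm{opt}\ge(1+\varepsilon)\theta$.*
4. *$1/\varepsilon\le(N/t)\cdot\mathrm{poly}(e,g,1/\gamma)$.*

*Proof.* Let $\iota=\operatorname{sign}(w-1)$ and $\lambda=2h$. Define the symmetric integer matrices

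$$
A=\lambda I+H+D,\qquad B=\lambda I+\iota(H-D),
$$

$$
L=-\iota(AB+BA)+\iota\lambda(H+D)+\lambda(H-D)-D^2 .
$$

They satisfy $\|A\|_\infty,\|B\|_\infty\le2\lambda$ and $\|L\|_\infty\le11\lambda^2$. We have

$$
\operatorname{tr}(AP^\perp BP^\perp)=\operatorname{tr}(AB)-\operatorname{tr}((AB+BA)P)+\operatorname{tr}(APBP).
$$

Expanding the last term and using (3) gives

$$
\operatorname{tr}(LP^\perp)+\iota\operatorname{tr}(AP^\perp BP^\perp)=\varphi(P)+c_0, \tag{5}
$$

where $c_0=\operatorname{tr}L+\iota\operatorname{tr}(AB)+\iota\lambda^2k$. In particular $|c_0|\le16\lambda^2d$.

Let $T=\lceil C_w\lambda^3/\beta\rceil$, where $C_w$ is a sufficiently large constant depending only on $w$. We prescribe

$$
\begin{aligned}
K_1^\top K_1&=I-A/T+|w-1|L/T^2, & K_2^\top K_2&=A/T,\\
Q_1^\top Q_1&=I-B/T, & Q_2^\top Q_2&=B/T .
\end{aligned}
$$

*Realizing the Gram matrices.* Let $b_w$ be the denominator of $w$. After multiplication by $b_wT^2$, each right side is a symmetric, diagonally dominant integer matrix $C$ with nonnegative diagonal. Such a matrix equals $Z^\top Z$, where $Z$ has the following rows:

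- $|C_{ij}|$ copies of $\mathbf e_i+\operatorname{sign}(C_{ij})\mathbf e_j$ for each $i<j$;
- $C_{ii}-\sum_{j\ne i}|C_{ij}|$ copies of $\mathbf e_i$ for each $i$.

There are at most $\operatorname{tr}C=O_w(dT^2)$ rows. Dividing the four matrices $Z$ by $\sqrt{b_w}\,T$ defines $K_1,K_2,Q_1,Q_2$. The matrix $b_wT^2KQ^\top$ has entries in $\{0,\pm1,\pm2\}$, and it is our output. Scaling the data multiplies all errors by a common factor, so we analyze $M=KQ^\top$ and rescale $\theta$ at the end.

*The gap.* We have $Q^\top Q=I$ and $K^\top K=I+|w-1|L/T^2$. By (2) and (5),

$$
\mathrm{err}(KPQ^\top)=\theta+\frac{|w-1|}{T^2}\varphi(P),\qquad \theta=d-k+\frac{|w-1|c_0}{T^2}.
$$

Since $d\ge2k$, we have $0<\theta\le2d$ for large $C_w$. Lemma 2 now gives item 2.

For large $C_w$, Theorem 1 applies with $\eta=2\lambda/T$. If the system is $\gamma$-far, then

$$
\mathrm{opt}\ge\theta+\frac{|w-1|\beta k}{T^2}-\frac{40\zeta^2\lambda^3k}{\kappa T^3}\ge\theta+\frac{|w-1|\beta k}{2T^2}.
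$$

Item 3 holds with $\varepsilon=|w-1|\beta k/(4dT^2)$. Item 4 follows from $k/d\ge t/(2N)$. ∎

## 5 Theoretical analysis

We apply Theorem 3 in two regimes. A constant number of equations in a large isometry gives hardness of approximation. Many equations in one unit vector give the optimal exponent.

### 5.1 Hardness for weights of rank two

To encode a formula in a constant number of equations, we need a few matrices that robustly force a block to be scalar. The next lemma is a standard consequence of (F2), and is proved in Appendix B.

**Lemma 4.** *Let $p$ be prime and $\ell=p^2+p+1$. One can construct in time $\mathrm{poly}(p)$ signed permutation matrices $V_0,\dots,V_6$ of order $\ell$ such that every real $Z$ satisfies*

$$
\Big\|Z-\frac{\operatorname{tr}Z}{\ell}I\Big\|_F\le C\max_j\|V_jZ-ZV_j\|_F,
$$

*where $C$ is an absolute constant.*

**Theorem 5.** *For every rational $w\ge0$ with $w\ne1$, there is $\varepsilon_w>0$ such that approximating the optimum of $\mathrm{WLRA}(\Omega_w)$ within a factor $1+\varepsilon_w$ is NP-hard. This holds even when $M$ has entries in $\{0,\pm1,\pm2\}$.*

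*Proof.* Take a formula as in (F1). Call its variables and clauses *nodes*, and let $t_0$ be their number. Each variable $x$ owns one *slot*, also written $x$. Each clause $C$ owns three slots $(C,x)$, one for each of its variables. The number $N_0$ of slots satisfies $t_0\le N_0\le3t_0$. Let $s_{C,x}=\pm1$ be the sign of $x$ in $C$.

Call an $N_0\times t_0$ matrix *local* if each column is supported on the slots that its node owns. We write $z_x$ and $y_{C,x}$ for the entries of a local matrix.

Define $F_1\in\mathbb Z^{N_0\times t_0}$ and $F_2\in\mathbb Z^{N_0\times N_0}$ as follows. Row $(C,x)$ of $F_1$ has a $1$ at node $x$. Row $(C,x)$ of $F_2$ has $s_{C,x}$ at slot $x$. All other entries vanish. For a local matrix $U$, the only entries of

$$
\Gamma(U)=U^\top F_1-U^\top F_2U
$$

that can be nonzero are $\Gamma(U)_{C,x}=y_{C,x}(1-s_{C,x}z_x)$, for $x$ occurring in $C$.

Choose a prime $p\in[t_0,2t_0]$ and let $\ell=p^2+p+1\ge2t_0$. Give the nodes vectors $\chi_v\in\{\pm1\}^\ell$ with $\|\chi_v-\chi_{v'}\|^2\ge\ell$ for $v\neq v'$. For this, take distinct rows of the Sylvester–Hadamard matrix of the largest order at most $\ell$, and pad them with ones. Let $S$ be block diagonal with one block $\operatorname{diag}(\chi_v)$ per node. Let $S'$ be block diagonal with one block per slot, equal to the block of its owner.

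Put $t=t_0\ell$ and $N=N_0\ell$. Our system has nine equations:

$$
\begin{aligned}
&Y^\top(I_{N_0}\otimes V_j)Y=I_{t_0}\otimes V_j\qquad(j=0,\dots,6),\\
&Y^\top S'Y=S,\\
&Y^\top(F_1\otimes I_\ell)-Y^\top(F_2\otimes I_\ell)Y=0 .
\end{aligned}
$$

Each has the form $\bar Y^\top G\bar Y=0$, and we may take $g=5$.

*Completeness.* Given a satisfying assignment, let $z_x=\pm1$ be the value of $x$. In each clause put $y_{C,x}=1$ for one true literal and $0$ for the other two. This defines a local isometry $U$ with $\Gamma(U)=0$, and $Y=U\otimes I_\ell$ solves the system.

*Soundness.* Suppose an isometry $Y$ leaves all nine residuals below $\gamma\sqrt t$. All implied constants below are absolute. The first eight equations have the form $Y^\top O'Y=O$ with $O,O'$ orthogonal. For each of them,

$$
\|O'Y-YO\|_F^2=2\langle O,\,O-Y^\top O'Y\rangle\le2\gamma t. \tag{6}
$$

Let $U_0$ be the matrix of normalized traces of the $\ell\times\ell$ blocks of $Y$. Its entries lie in $[-1,1]$. Applying Lemma 4 to each block, and summing with (6), gives $\|Y-U_0\otimes I\|_F^2=O(\gamma t)$.

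Let $U$ be the local part of $U_0$. The separation of the vectors $\chi_v$, together with (6) for $S$ and $S'$, gives

$$
\ell\,\|U_0-U\|_F^2\le\|S'(U_0\otimes I)-(U_0\otimes I)S\|_F^2=O(\gamma t).
$$

Hence $\|Y-U\otimes I\|_F^2=O(\gamma t)$. The columns of $Y$ are unit vectors, so all but $O(\gamma t_0)$ columns of $U$ have norm at least $1/2$. Moreover, $Y,U,F_1,F_2$ have bounded spectral norms, so the ninth equation gives $\|\Gamma(U)\|_F^2=O(\gamma t_0)$.

Set $x$ to true exactly when $z_x>0$. A false literal has $1-s_{C,x}z_x\ge1$. Thus a violated clause whose column has norm at least $1/2$ contributes at least $1/4$ to $\|\Gamma(U)\|_F^2$. So only $O(\gamma t_0)$ clauses are violated, out of $5t_0/8$.

It follows that, for a small enough constant $\gamma$, the negative instances of (F1) give $\gamma$-far systems. The quantities $e$, $g$, $1/\gamma$ and $N/t$ are bounded, so Theorem 3 yields a constant gap. ∎

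### 5.2 A dichotomy for block weights

The *support graph* of $\Omega$ is the bipartite graph that joins row $i$ to column $j$ when $\Omega_{ij}>0$. Call $\Omega$ *separable* if every connected component with an edge is complete bipartite and carries a submatrix of rank one.

**Theorem 6.** *If $\Omega$ is separable, then $\mathrm{WLRA}(\Omega)$ is solved by one truncated SVD per component. Otherwise there is $\varepsilon_\Omega>0$ such that approximating its optimum within a factor $1+\varepsilon_\Omega$ is NP-hard, even for data in $\{0,\pm1,\pm2\}$.*

*Proof.* Suppose $\Omega$ is separable. On each component the weights are $W_{ij}=a_ib_j$ with $a_i,b_j>0$. Scaling rows by $\sqrt{a_i}$ and columns by $\sqrt{b_j}$ gives an unweighted problem. Its SVD solution, scaled back, is a product $U_lV_l^\top$ of factors with $k$ columns. The components use disjoint rows and columns. Stacking the $U_l$ and stacking the $V_l$ therefore gives one matrix of rank at most $k$ that is optimal on every component.

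Suppose $\Omega$ is not separable. Then it has a nonsingular $2\times2$ submatrix with at least three positive entries. Indeed, if a component is not complete bipartite, the first three edges of a shortest path between a nonadjacent row and column give one. If a component is complete bipartite and has rank at least two, any nonzero minor of order two in it gives one.

Use only these two row types and two column types. After reordering and scaling, the submatrix $(\omega_{ij})$ is integral with $\omega_{11},\omega_{12},\omega_{21}>0$. Put

$$
w=\frac{\omega_{11}\omega_{22}}{\omega_{12}\omega_{21}}\ne1 .
$$

Repeating a row $a$ times is equivalent to multiplying its weights by $a$. This is because replacing the corresponding rows of $X$ by their average increases neither the rank nor the error. The same holds for columns.

Given an instance of $\mathrm{WLRA}(\Omega_w)$, repeat the rows of types 1 and 2 respectively $\omega_{21}$ and $\omega_{11}$ times. Repeat the columns of types 1 and 2 respectively $\omega_{12}$ and $\omega_{11}$ times. Under the template $(\omega_{ij})$, the effective weights are $\omega_{11}\omega_{12}\omega_{21}\,\Omega_w$. So Theorems 3 and 5 carry over to $\Omega$. ∎

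### 5.3 Handling a fixed target rank

The instances above have large $k$. When $k$ is small, the dependence of the error on a few Gram matrices leads to an algorithm.

**Theorem 7.** *Let $W\ge0$ have rank $r\ge1$, with zero entries allowed, and let $k\le\min(m,n)$. Given a rational $\theta$, one can decide whether some $X$ of rank at most $k$ has $\mathrm{err}(X)\le\theta$, and find one with algebraic entries if so. The running time is $(m+n)^{O(rk^2)}$ times a polynomial in the input length. With a further factor $\mathrm{poly}(\log(1/\varepsilon))$, one can find such an $X$ with $\mathrm{err}(X)\le\mathrm{opt}+\varepsilon$.*

*Proof.* Compute a rational factorization $W=\sum_{l=1}^ra_lb_l^\top$. For $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$,

$$
\mathrm{err}(UV^\top)=\mathrm{err}(0)-2\langle W\circ M,UV^\top\rangle+\sum_{l=1}^r\big\langle U^\top\operatorname{diag}(a_l)U,\ V^\top\operatorname{diag}(b_l)V\big\rangle,
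$$

where $\circ$ is the entrywise product. Add a slack variable $z$. Then $\mathrm{err}(UV^\top)+z^2-\theta$ is a polynomial of degree two in $rk(k+1)+1$ quadratic forms. These forms are the entries of the $2r$ symmetric $k\times k$ matrices above, together with $z^2-2\langle W\circ M,UV^\top\rangle$.

This polynomial has a real zero exactly when the required $X$ exists. Clear denominators and apply (F3) with $(m+n)k+1$ variables. The last claim follows by bisection on $\theta\in[0,\mathrm{err}(0)]$, which does not require the infimum to be attained. ∎

Unlike the bound of Razenshteyn et al. (2016), this exponent does not depend on the accuracy. Its dependence on $k$ cannot be improved, even for one missing block.

**Theorem 8.** *Assume ETH, and let $\Omega$ be any template that is not separable. For no function $f$ can the optimum of $\mathrm{WLRA}(\Omega)$ be approximated within a factor $1+\varepsilon$ in time $f(k)\,((m+n)/\varepsilon)^{o(k^2)}$. Nor can the decision problem of Theorem 7 be solved in time $f(k)(m+n)^{o(k^2)}$. Both claims hold for data in $\{0,\pm1,\pm2\}$.*

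*Proof.* Take a 1-in-3-SAT instance as in (F4). Fix a perfect square $q$, and put $b=\lceil\nu/q\rceil$ and $s=2^b$. After padding, split the variables into $q$ groups of size $b$. Number the assignments to each group by $\sigma=1,\dots,s$. Split the clauses into $q$ groups of size at most $b$, and number the clauses within each group by $u=0,1,\dots$.

For clause group $j$, define

$$
a_j(i,\sigma)=\sum_u4^u\cdot\#\{\text{literals of clause }u\text{ that assignment }\sigma\text{ to variable group }i\text{ makes true}\},
$$

and let $a_j^*=\sum_u4^u$. These integers are below $s^2$. A clause has at most three true literals, so sums in base four produce no carries. Thus $(\sigma_1,\dots,\sigma_q)$ is a solution exactly when $\sum_ia_j(i,\sigma_i)=a_j^*$ for every $j$.

Take $t=1$ and $N=qs$. Write $y=\sqrt q\,Y$ and $\mu_i=\sum_\sigma\sigma y_{i\sigma}$. For all $i,j\le q$, impose

$$
\sum_\sigma y_{i\sigma}^2=1,\qquad\sum_\sigma\sigma y_{i\sigma}^2=\mu_i,\qquad\sum_\sigma\sigma^2y_{i\sigma}^2=\mu_i^2,\qquad\sum_{i,\sigma}a_j(i,\sigma)y_{i\sigma}^2=a_j^* .
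$$

This is an isometry system with $e=4q$ and $g=O(qs^3)$. A solution of the formula solves it, by taking each $y_i$ to be the indicator vector of $\sigma_i$.

Conversely, suppose all residuals are below $\gamma=1/(100qs^5)$. Then $|\mu_i|\le\sqrt{2s^3}$, and the first three equations give

$$
\sum_\sigma(\sigma-\mu_i)^2y_{i\sigma}^2\le(1+|\mu_i|)^2\gamma\le6s^3\gamma .
$$

Let $\sigma_i\in\{1,\dots,s\}$ be nearest to $\mu_i$. Every other index is at distance at least $1/2$ from $\mu_i$, so $\sum_{\sigma\ne\sigma_i}y_{i\sigma}^2\le24s^3\gamma$. Hence $(y_{i\sigma}^2)_\sigma$ is within $49s^3\gamma$ of the indicator of $\sigma_i$ in $\ell_1$ norm. The last equation now gives

$$
\Big|\sum_ia_j(i,\sigma_i)-a_j^*\Big|\le\gamma+49qs^5\gamma<1 .
$$

The left side is an integer, so it vanishes. An unsatisfiable instance therefore gives a $\gamma$-far system.

Theorem 3 and the repetitions in Theorem 6 produce an instance with $k^2=O(q)$. Its size, its inverse gap and the construction time are all $(qs)^{O(1)}$, with an exponent independent of $q$. Either of the excluded algorithms would decide the formula in time $O_q(2^{\delta_q\nu})$, where $\delta_q\to0$ as $q\to\infty$. A large fixed $q$ contradicts (F4). ∎

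### 5.4 Sharing a projection between two key caches

The same instances show why the stacking argument of KQ-SVD needs a common key matrix.

**Corollary 9.** *Given two pairs of integer matrices $(K^{(i)},Q^{(i)})$ and an integer $k$, it is NP-hard to approximate*

$$
\inf_{\operatorname{rank}S\le k}\ \sum_{i=1}^2\big\|K^{(i)}SQ^{(i)\top}-K^{(i)}Q^{(i)\top}\big\|_F^2
$$

*within some constant factor greater than one.*

*Proof.* Use the instances of Theorem 5 with $w=2$. Take the pairs $(K,Q)$ and $(K_2,Q_2)$, scaled to be integral. The objective is then $\mathrm{err}(KSQ^\top)$, which is at least $\mathrm{opt}$. For a satisfiable formula, a projector $S=P$ attains $\theta$. ∎

## 6 Conclusion

WLRA with weights of fixed rank is hard from rank two onwards, and one missing or reweighted block is enough. Among fixed block patterns, the SVD already solves every case that admits a polynomial-time approximation scheme, unless P = NP. Fixing the target rank restores polynomial time, and under ETH the exponent for every hard pattern is $\Theta(k^2)$.

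These are worst-case results. The gaps $\varepsilon_\Omega$ obtained here are very small, and we do not determine the best approximation factor for a given pattern.

## Appendix A. Proof of Theorem 1

The first inequality holds because each $KPQ^\top$ is feasible. We prove the second. The hypotheses give $\eta\le1/24$.

**A bounded minimizer when $w=0$.** We first show that, for $w=0$, the optimum is attained by some $X$ with $\|X_{22}\|_2\le3\eta$. Since $M_{ij}=K_iQ_j^\top$,

$$
\sigma_d(M_{11})^2\ge(1-2\eta)(1-\eta)\ge\tfrac78,\qquad\|M_{12}\|_2^2\le(1+\eta)\eta,\qquad\|M_{21}\|_2^2\le\eta .
$$

For isometries $U,V$ with $k$ columns, put

$$
\psi(U,V)=\|U^\top M_{11}V\|_F^2+\|U^\top M_{12}\|_F^2+\|M_{21}V\|_F^2 .
$$

Let $X$ have rank at most $k$. Choose $U$ whose range contains the columns of $(X_{11}\ X_{12})$, and $V$ whose range contains the rows of $\binom{X_{11}}{X_{21}}$. Orthogonal projection in each observed block gives $\mathrm{err}(X)\ge\mathrm{err}(0)-\psi(U,V)$.

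Now let $(U,V)$ maximize $\psi$. Rotate the bases so that $U^\top M_{11}V=\Sigma=\operatorname{diag}(s_1,\dots,s_k)$, with $s_1\ge\dots\ge s_k\ge0$. We claim that $s_k\ge1/2$.

Suppose not. Deleting the last columns of $U$ and $V$ then lowers $\psi$ by at most $1/4+3\eta\le3/8$. Project $M_{11}$, on the left and on the right, onto the orthogonal complements of the remaining columns. This changes $M_{11}$ by a matrix of rank at most $2k-2$. The result therefore has spectral norm at least $\sigma_{2k-1}(M_{11})\ge\sigma_d(M_{11})$. Appending its leading singular vectors raises $\psi$ by at least $7/8$, which contradicts maximality.

The rank-$k$ matrix

$$
X=\binom{U\Sigma}{M_{21}V}\,\Sigma^{-1}\,\big(\Sigma V^\top\ \ \ U^\top M_{12}\big)
$$

has error $\mathrm{err}(0)-\psi(U,V)$, so it is optimal. It satisfies $\|X_{22}\|_2\le2\|M_{21}\|_2\|M_{12}\|_2\le3\eta$.

**Comparison with an inserted projector.** If $w=0$, let $X$ be this minimizer. If $w>0$, let $X$ be any matrix of rank at most $k$. Choose $P\in\mathcal P_{d,k}$ with $XQP^\perp=0$, and put

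$$
X^0=KPQ^\top,\qquad E=M-X^0=KP^\perp Q^\top,\qquad\Delta=X-X^0 .
$$

The choice of $P$ gives $\langle E,X\rangle=0$, and $Q^\top Q=I$ gives $\langle E,X^0\rangle=0$. Consequently

$$
\mathrm{err}(X)-\mathrm{err}(X^0)=\|\Delta\|_F^2+(w-1)\langle\Delta_{22}-2E_{22},\Delta_{22}\rangle .
$$

Let $Z$ vanish outside the $(2,2)$ block. Put $Z_{22}=-2(w-1)E_{22}$ if $w>0$, and $Z_{22}=2E_{22}-\Delta_{22}$ if $w=0$. Both $\|E_{22}\|_2$ and $\|X^0_{22}\|_2$ are at most $\eta$. In either case,

$$
\mathrm{err}(X)-\mathrm{err}(X^0)\ge\kappa\|\Delta\|_F^2+\langle Z,\Delta\rangle,\qquad\|Z\|_2\le\zeta\eta. \tag{7}
$$

**Bounding the inner product.** Let $\Pi_L$ and $\Pi_R$ be the rank-$k$ projectors onto the column and row spaces of $X^0$. Decompose

$$
\Delta=\Pi_L\Delta+\Pi_L^\perp\Delta\Pi_R+\Pi_L^\perp\Delta\Pi_R^\perp .
$$

The second block of a unit vector in the range of $K$ has norm at most $\sqrt{\eta/(1-\eta)}\le2\sqrt\eta$. For the range of $Q$, the bound is $\sqrt\eta$. Since $Z$ is supported on the $(2,2)$ block,

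$$
\|\Pi_LZ\|_F+\|Z\Pi_R\|_F\le3\zeta\eta^{3/2}\sqrt k .
$$

This controls the first two terms.

For the third term we prove a nuclear-norm form of the usual curvature estimate for matrices of fixed rank (compare Wei et al., 2016). Let $\Pi$ be a rank-$k$ projector with $X\Pi=X$. We have $\sigma_k(X^0)\ge\sqrt{1-\eta}\ge1/2$ and $X^0\Pi^\perp=-\Delta\Pi^\perp$. By (1),

$$
\|\Pi\,\Pi_R^\perp\|_F=\|\Pi_R\Pi^\perp\|_F\le2\|X^0\Pi^\perp\|_F\le2\|\Delta\|_F .
$$

Moreover $\Pi_L^\perp\Delta=\Pi_L^\perp X=\Pi_L^\perp\Delta\Pi$, so

$$
\|\Pi_L^\perp\Delta\Pi_R^\perp\|_*\le\|\Delta\|_F\,\|\Pi\,\Pi_R^\perp\|_F\le2\|\Delta\|_F^2 .
$$

Together these bounds give

$$
|\langle Z,\Delta\rangle|\le3\zeta\eta^{3/2}\sqrt k\,\|\Delta\|_F+2\zeta\eta\|\Delta\|_F^2 .
$$

Substituting into (7) and using $2\zeta\eta\le\kappa/2$, we obtain

$$
\mathrm{err}(X)-\mathrm{err}(X^0)\ge\frac\kappa2\|\Delta\|_F^2-3\zeta\eta^{3/2}\sqrt k\,\|\Delta\|_F\ge-\frac{9\zeta^2}{2\kappa}\eta^3k .
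$$

This proves the theorem. ∎

## Appendix B. Proof of Lemma 4

The group $\mathrm{SL}_3(\mathbb Z)$ maps onto $\mathrm{SL}_3(\mathbb F_p)$, which acts 2-transitively on the $\ell$ points of the projective plane over $\mathbb F_p$. Let $V_1,\dots,V_6$ be the permutation matrices of the elementary generators. The number $\ell$ is odd. Let $V_0$ be diagonal, with $(\ell+1)/2$ entries equal to $1$ and the others equal to $-1$.

Put $\rho=\max_j\|V_jZ-ZV_j\|_F$. By 2-transitivity, the matrices invariant under conjugation by the group are spanned by $I$ and $\mathbf 1\mathbf 1^\top$. So (F2) gives

$$
Z=aI+b\mathbf 1\mathbf 1^\top+Z',\qquad\|Z'\|_F\le\rho/\kappa_0 .
$$

A direct count gives

$$
\|V_0\mathbf 1\mathbf 1^\top-\mathbf 1\mathbf 1^\top V_0\|_F^2=2(\ell^2-1)\ge\|\mathbf 1\mathbf 1^\top\|_F^2 .
$$

Hence $\|b\mathbf 1\mathbf 1^\top\|_F\le\rho+2\|Z'\|_F$, and so $\|Z-aI\|_F\le(1+3/\kappa_0)\rho$. The scalar matrix nearest to $Z$ is $(\operatorname{tr}Z/\ell)I$, which proves the lemma. ∎
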